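# SHARP BOUNDS FOR MIXED-INTEGER CONVEX FORMULATIONS OF REGULARIZED CONVEX MULTIOBJECTIVE BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong bilevel problems with normalized, jointly convex data, $p$ leader variables and $m$ lower level objectives, regularized by $\varepsilon$-proper efficiency. Let $d=p+m-1$. Using conjugacy, we construct a mixed-binary convex formulation whose feasible set lies between those of the $\varepsilon$- and $(\varepsilon+\tau)$-regularized problems. It has at most $\frac d2\log_2\frac1\tau+4d$ binary variables, whatever the size of the lower level. It consists of one copy of the lower level data, one copy of their conjugate, and $O(d^2+d\log\frac1\tau)$ further constraints. If the follower has at least $m$ variables and $\varepsilon\le1/11$, some instances require $\frac d2\log_2\frac1\tau-4d$ integer variables in every formulation. For formulations that describe the follower's outcomes, we prove on every instance that indexing conjugate subproblems gives the best growth rate of the number of integer variables. Conversely, every mixed-binary problem with $dl$ binary variables and Lipschitz convex objectives on a product domain is reproduced exactly by such a bilevel problem, and with error $O(d4^l\varepsilon)$ by its regularization.

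**Keywords.** Bilevel optimization; Conjugate duality; Mixed-integer convex formulation; Proper efficiency.

**2020 Mathematics Subject Classification.** 90C11, 90C29, 90C46, 91A65.

## 1. INTRODUCTION

The subject of this paper is the vector bilevel problem

$$(S)\qquad v\text{-}\min_{x\in X,\ y\in\mathscr M(x)}F(x,y),$$

in which $\mathscr M(x)$ consists of the properly efficient solutions of

$$\mathscr P(x)\qquad v\text{-}\min_{y\in Y}f(x,y).$$

The components of $F:\mathbb R^p\times\mathbb R^q\to\mathbb R^k$ and $f:\mathbb R^p\times\mathbb R^q\to\mathbb R^m$ are convex in $(x,y)$. The sets $X$ and $Y$ are nonempty, compact and convex. A leader chooses $x$, and a cooperative follower answers with a point of $\mathscr M(x)$. If the follower accepts every $\varepsilon$-properly efficient solution, we obtain the regularized problem $(S_\varepsilon)$, whose feasible set is denoted by $\Gamma_\varepsilon$. We put

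$$d=p+m-1$$

and assume $d\ge1$. This includes scalar followers ($m=1$) and optimization over a properly efficient set ($p=0$).

In [16], Lahlali, Saissi and Bouihat wrote the scalarized form of $(S_\varepsilon)$ as a union of convex subproblems. These are indexed by a weight vector of the follower and by a variable conjugate to $x$, and each has a Fenchel–Lagrange dual. Their approach builds on [1, 19]; see also [9]. The family of subproblems is a continuum. Two questions therefore remain: how much of this family is needed, and can that part be written as one small program?

Let us recall what is known. The classical mixed-integer reformulation [10] uses one binary variable for each lower level inequality. It also needs bounds on the multipliers, and these are hard to validate [15]. Reformulations based on strong duality are available when the linking variables are integer [7]. In [3], linear bilevel programs and mixed 0–1 programs were reduced to each other, with a number of leader variables that grows with the number of binary variables. The sets representable by linear bilevel constraints were determined in [4].

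A second line of work concerns approximation. The boundary of a convex body in $\mathbb R^{d+1}$ can be approximated within $\tau$ by $O(\tau^{-d/2})$ hyperplanes [8]; see [2] for refinements. Logarithmic formulations [25] select one of these with few binary variables, but they list all of them, so their size is exponential in $d\log(1/\tau)$. Formulations of logarithmic size are known for quadratic functions [5, 6].

Our aim is to measure the nonconvexity of $(S_\varepsilon)$ in integer variables. Under the normalization $(\mathscr H)$ of Section 2, we prove the following.

1. A set between $\Gamma_\varepsilon$ and $\Gamma_{\varepsilon+\tau}$ has an explicit formulation with at most $\frac d2\log_2\frac1\tau+4d$ binary variables. Apart from one copy of the data and one of their conjugate, its size is polynomial in $d$ and $\log(1/\tau)$. No smoothness or constraint qualification is assumed (Theorem 3.1).
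2. For $q\ge m$ and $\varepsilon\le1/11$, this number is optimal in the worst case up to $8d$. This remains true against formulations of arbitrary size with unbounded integer variables (Theorem 4.1).
3. On each individual instance, no formulation of the follower's outcomes has a better growth rate than a list of conjugate subproblems (Theorem 4.2).
4. Conversely, for fixed $d$, accuracy and Lipschitz constant, $(S_\varepsilon)$ can imitate $\frac d2\log_2\frac1\varepsilon-O(1)$ binary variables with a piecewise linear follower of logarithmic size (Theorem 5.1).

Thus dividing the tolerance by four corresponds to $d$ binary variables, in both directions.

Several tools are borrowed. Theorem 3.1 combines the Fenchel equality with Minty's change of variables [20] and the discretization of squares in [5, 6]. The lower bounds start from the parity argument of [18], and Theorem 4.2 adds a covering argument in the spirit of the cap coverings used in [2]. The polytope in Section 5 is a Klee–Minty cube with a parabolic shadow, as in [11]. Hardness results with one nonconvex direction, one parameter or one leader variable appear in [21], [22] and [24], respectively. What Theorem 5.1 adds is the optimal dependence on the tolerance for all $p$ and $m$.

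Section 2 collects the preliminaries. Section 3 constructs the formulation, and Section 4 proves the lower bounds. Section 5 contains the converse, and Section 6 concludes.

## 2. PRELIMINARIES

We write $Z=X\times Y$, $\mathbf 1=(1,\dots,1)^\top$ and $a_+=\max\{a,0\}$. The Euclidean norm is $|\cdot|$, and $\Delta$ is the unit simplex of $\mathbb R^m$. We put $\nu=\max\{1,\lceil\sqrt p\rceil\}$. Throughout, we assume:

$(\mathscr H)$ The set $X$ lies in the Euclidean unit ball. For every $j$, $|f_j|\le1$ on $Z$, and $f_j(\cdot,y)$ is $1$-Lipschitz on $X$ for all $y\in Y$.

Finite convex functions are Lipschitz on compact sets, so $(\mathscr H)$ only fixes the units of $x$ and $f$.

### 2.1. Background of convex geometry and formulations

We use two classical facts about a convex body $S$ of dimension at most $d$ [23].

- (Minkowski) If an affine function is nonnegative on $S$, its maximum on $S$ is at most $d+1$ times its value at the centroid.
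- (John) In suitable coordinates on its affine hull, $S$ contains the unit ball and lies in the concentric ball of radius $d$.

**Definition 2.1.** A set $M$ has a *formulation with $n$ integer variables* if

$$M=\{z:\ (z,w,b)\in C\text{ for some }w\text{ and some }b\in\mathbb Z^n\}$$

for a finite-dimensional convex set $C$. The formulation is *binary* if $b$ is restricted to $\{0,1\}^n$.

**Lemma 2.1.** (See [18].)

*i) A union of $N$ convex sets has a binary formulation with $\lceil\log_2N\rceil$ variables. A set with a binary formulation in $n$ variables is a union of $2^n$ convex sets.*

*ii) If $M$ has a formulation with $n$ integer variables, it can be partitioned into at most $2^n$ parity classes, such that the midpoint of any two points of one class belongs to $M$.*

*Proof.* For i), attach distinct binary words to the sets and take the convex hull. For the second assertion, fix $b$ and project. For ii), choose a pair $(w,b)$ for each point of $M$, and classify the points by $b$ modulo 2. The average of two congruent vectors $b$ is integral. □

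### 2.2. Background of multiobjective optimization

For $\mu\in\Delta$, let $v_\mu(x)=\min_{y\in Y}\langle\mu,f(x,y)\rangle$. For $\varepsilon\ge0$, the set $\Gamma_\varepsilon$ consists of the pairs $(x,y)\in Z$ such that $y$ is $\varepsilon\mathbf 1$-properly efficient for $\mathscr P(x)$. In particular, $\Gamma_0$ is the feasible set of $(S)$. Unequal positive tolerances reduce to this case by rescaling the objectives. We need only the following characterization, due to Geoffrion for $\varepsilon=0$ and to Liu in general.

**Theorem 2.1.** [12, 17] *A point $(x,y)\in Z$ belongs to $\Gamma_\varepsilon$ if and only if some $\mu\in\Delta$ with positive components satisfies*

$$\langle\mu,f(x,y)\rangle\le v_\mu(x)+\varepsilon.\tag{2.1}$$

### 2.3. Scalarization of the lower level problem by conjugacy

For $x\in X$, $u\in\mathbb R^m$, $\mu\in\Delta$ and $\xi\in\mathbb R^p$, define

$$g(x,u)=\max_{y\in Y}\min_j\{u_j-f_j(x,y)\},\qquad G(x,y)=g(x,f(x,y)),$$

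$$c(\mu,\xi)=\max_{(x,y)\in Z}\{\langle\xi,x\rangle-\langle\mu,f(x,y)\rangle\}.$$

Thus $c(\mu,\xi)$ is the conjugate of $\langle\mu,f\rangle$ relative to $Z$, evaluated at $(\xi,0)$. It is jointly convex in $(\mu,\xi)$.

**Proposition 2.1.** *For $x\in X$ and $u\in\mathbb R^m$,*

$$g(x,u)=\min_{\mu\in\Delta,\ \xi\in\mathbb R^p}\{\langle\mu,u\rangle-\langle\xi,x\rangle+c(\mu,\xi)\},\tag{2.2}$$

*and the minimum is attained with $|\xi|\le1$. Moreover,*

$$\{z\in Z:G(z)<\varepsilon\}\subset\Gamma_\varepsilon\subset\{z\in Z:G(z)\le\varepsilon\}.\tag{2.3}$$

*Proof.* The minimax theorem gives $g(x,u)=\min_{\mu\in\Delta}\{\langle\mu,u\rangle-v_\mu(x)\}$. Since $v_\mu(x)$ is continuous in $\mu$, (2.3) follows from Theorem 2.1.

By definition, $c(\mu,\xi)\ge\langle\xi,x\rangle-v_\mu(x)$. The function $v_\mu$ is convex and $1$-Lipschitz on $X$. Its extension $\min_{x'\in X}\{v_\mu(x')+|\cdot-x'|\}$ has the same properties on $\mathbb R^p$. Any subgradient $\xi$ of the extension at $x$ has norm at most one and gives equality. □

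**Remark 2.1.** By (2.3), $\bigcap_{\varepsilon>0}\Gamma_\varepsilon=\{G=0\}$ is the graph of the *weakly* efficient solution map. For example, take $Y=[0,1]$, $f=(y,0)$ and $F=(-y,-y)$. Then $\mathscr M(x)=\{0\}$, whereas every regularized problem is solved at $y=1$. Hence the convergence statement in [16, Theorem 3.1] needs an additional hypothesis. We do not use it, and we do not claim that regularized solutions converge to solutions of $(S)$.

## 3. A FORMULATION OF THE REGULARIZED PROBLEM

The only nonconvex term in (2.2) is a pairing of two vectors of $\mathbb R^d$. It is a difference of two squared norms, and only one of them has to be discretized.

### 3.1. Discretization of a squared norm

Discretizing each coordinate separately would cost an additional term of order $d\log d$. We avoid it by encoding the leading digits together, as a lattice path.

**Lemma 3.1.** *Let $l\ge1$. There is a system of $O(d^2+dl)$ linear constraints in $(s,R)\in\mathbb R^d\times\mathbb R$, auxiliary continuous variables and $d(l+3)$ binary variables, such that:*

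*i) every solution satisfies $|s|^2\le R\le|s|^2+4d\,4^{-l}$;*

*ii) every $s$ with $\|s\|_1\le4d$ is part of a solution.*

*Proof.* Consider the grid $\{0,\dots,d\}^2$, with horizontal arcs $(i,j)\to(i+1,j)$ and vertical arcs $(i,j)\to(i,j+1)$. Introduce continuous variables describing a nonnegative unit flow from $(0,0)$ to $(d,d)$. For each $t=0,\dots,2d-1$, require the total flow on the vertical arcs leaving $\{i+j=t\}$ to equal a binary variable.

By induction on $t$, the whole flow passes through one node of each such diagonal and leaves it along one arc. Hence all arc flows are 0 or 1. Every monotone path is possible.

For $i=1,\dots,d$, let $k_i$ be the sum of the flows on the vertical arcs with first coordinate $i-1$. Every nonnegative integer vector with $\sum_ik_i\le d$ occurs, since the remaining vertical steps can be made in the last column.

Put $\kappa=4\cdot2^{-l}$. Introduce binary variables $b_{i0},\dots,b_{il}$ for each $i$, and impose

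$$\gamma_i=4k_i+4\sum_{j=1}^l2^{-j}b_{ij},\qquad a_i=\gamma_i+\rho_i,\qquad0\le\rho_i\le\kappa,$$

$$s_i=(2b_{i0}-1)a_i,\qquad R=\sum_{i=1}^d\big[\gamma_i(a_i+\rho_i)+\kappa\rho_i\big].$$

After expanding $\gamma_i$, there are $O(d^2+dl)$ products. Each has the form $ea$ with $e\in\{0,1\}$ and $0\le a\le A:=4d+8$. For such factors, $z=ea$ is equivalent to the linear constraints $0\le z\le Ae$ and $0\le a-z\le A(1-e)$.

Since $\gamma_i(a_i+\rho_i)=a_i^2-\rho_i^2$, we have

$$R-|s|^2=\sum_i\rho_i(\kappa-\rho_i)\in[0,d\kappa^2/4],$$

which proves i). For ii), take $k_i=\lfloor|s_i|/4\rfloor$ and expand the remainder in base two. The number of binary variables is $2d+d(l+1)$. □

### 3.2. The formulation

Consider the following system in $(x,y)\in Z$, $u\in\mathbb R^m$, $\mu\in\Delta$, $\xi\in\mathbb R^p$ and $R\in\mathbb R$:

$$
\begin{cases}
f(x,y)\le u,\qquad |u_j-u_m|\le2\quad(j<m),\\[2pt]
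\alpha=(\nu x,\ u_1-u_m,\dots,u_{m-1}-u_m),\\[2pt]
\beta=d\,(-\xi/\nu,\ \mu_1,\dots,\mu_{m-1}),\\[2pt]
(\alpha-\beta,R)\text{ satisfies the system of Lemma 3.1},\\[2pt]
u_m+c(\mu,\xi)+\dfrac{|\alpha+\beta|^2-R}{4d}\le\varepsilon.
\end{cases}\tag{3.1}
$$

Apart from integrality, all these constraints are jointly convex.

**Theorem 3.1.** *Let $\varepsilon\ge0$, $0<\tau\le1$ and $l=\lfloor\log_4(1/\tau)\rfloor+1$. The projection $M$ of the solution set of (3.1) on $(x,y)$ satisfies*

$$\Gamma_\varepsilon\subset M\subset\Gamma_{\varepsilon+\tau}.$$

*The system has at most $\frac d2\log_2\frac1\tau+4d$ binary variables.*

*Proof.* Since $\sum_j\mu_j=1$,

$$\frac{|\alpha+\beta|^2-|\alpha-\beta|^2}{4d}=\frac{\langle\alpha,\beta\rangle}d=\langle\mu,u\rangle-u_m-\langle\xi,x\rangle.$$

The last constraint of (3.1) therefore reads

$$\langle\mu,u\rangle-\langle\xi,x\rangle+c(\mu,\xi)\le\varepsilon+\frac{R-|\alpha-\beta|^2}{4d}.\tag{3.2}$$

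Take a solution of (3.1). The function $g$ is nondecreasing in $u$, so (2.2), (3.2) and Lemma 3.1 give

$$G(x,y)\le g(x,u)\le\varepsilon+4^{-l}<\varepsilon+\tau.$$

By (2.3), $(x,y)\in\Gamma_{\varepsilon+\tau}$.

Conversely, suppose that $(x,y,u)$ satisfies the first line of (3.1) and that $g(x,u)\le\varepsilon$. This holds when $(x,y)\in\Gamma_\varepsilon$ and $u=f(x,y)$. Choose a minimizer $(\mu,\xi)$ in (2.2) with $|\xi|\le1$. Then

$$\|\alpha\|_1\le\nu\sqrt p+2(m-1)\le2d,\qquad\|\beta\|_1\le d(\sqrt p/\nu+1)\le2d.$$

Lemma 3.1 provides a solution with $R\ge|\alpha-\beta|^2$, so (3.2) holds. Finally, $d(l+3)\le\frac d2\log_2\frac1\tau+4d$. □

**Remark 3.1.** For conic data, $c$ need not be computed. Suppose that "$(x,y)\in Z$ and $f(x,y)\le u$" is represented, with auxiliary variables $w$, by

$$A_1x+A_2y+A_3u+A_4w-e\in\mathscr K.$$

Assume that the closed convex cone $\mathscr K$ is polyhedral or that the system is strictly feasible. By conic duality, $c(\mu,\xi)\le t$ holds exactly when some $\pi\in\mathscr K^*$ satisfies

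$$A_1^\top\pi=-\xi,\quad A_2^\top\pi=0,\quad A_3^\top\pi=\mu,\quad A_4^\top\pi=0,\quad-\langle e,\pi\rangle\le t.$$

Thus (3.1) becomes an explicit conic system of polynomial size. No bound on $\pi$ is required.

The formulation does not depend on $F$. It therefore approximates the whole upper level front, including the points that no weighted sum attains.

**Corollary 3.1.** *Let $0<\varepsilon\le1$, let each $F_i$ have oscillation at most $D$ on $Z$, and let $0<\delta\le D$. Take $\tau=\varepsilon\delta/D$. Then $\Gamma_\varepsilon\subset M$, and for every $z\in M$ there is $z'\in\Gamma_\varepsilon$ with $F(z')\le F(z)+\delta\mathbf 1$.*

*Proof.* Let $z=(x,y)\in M$, and choose a positive $\mu$ satisfying (2.1) with tolerance $\varepsilon+\tau$. Let $y^*$ attain $v_\mu(x)$, and put $\theta=\tau/(\varepsilon+\tau)$. By convexity, $z'=(x,(1-\theta)y+\theta y^*)$ satisfies (2.1) with tolerance $\varepsilon$. Also $F_i(z')\le F_i(z)+\theta D\le F_i(z)+\delta$. □

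## 4. LOWER BOUNDS FOR THE REGULARIZED PROBLEM

### 4.1. The worst case

For $\eta\in[-1,1]^{m-1}$, define

$$L_m(\eta)=\frac3d\sum_{i<m}\eta_i,\qquad L_j(\eta)=L_m(\eta)-6\eta_j\quad(j<m).$$

Then $|L_j|\le9$. Define $\mu(\eta)\in\Delta$ by $\mu_j(\eta)=(3+2\eta_j)/(6d)$ for $j<m$. These numbers are positive and have sum at most $5/6$, so $\mu_m(\eta)>0$ as well. A direct calculation gives

$$\sum_{j=1}^m\mu_j(\eta)L_j(\eta')=-\frac2d\langle\eta,\eta'\rangle.\tag{4.1}$$

**Theorem 4.1.** *Let $q\ge m$. There is a lower level problem satisfying $(\mathscr H)$ with the following property. For all $0\le\varepsilon\le1/11$ and $0<\tau\le1$, every formulation of a set between $\Gamma_\varepsilon$ and $\Gamma_{\varepsilon+\tau}$ has at least*

$$\frac d2\log_2\frac1\tau-4d$$

*integer variables.*

*Proof.* We may take $q=m$, fixing any further coordinates at zero. Let

$$X=\{x:\sqrt p\,x\in[-1,1]^p\},\qquad y=(\eta,r)\in Y=[-1,1]^{m-1}\times[0,2].$$

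Put $s=(\sqrt p\,x,\eta)\in[-1,1]^d$ and $\psi(s)=|s|^2/d$. Define

$$f_j(x,y)=\frac1{11}\big[\max\{r,2\psi(s)-r\}+L_j(\eta)\big].$$

These functions are convex and satisfy $(\mathscr H)$. The maximum equals $\psi(s)+|r-\psi(s)|$.

Replacing $r$ by $\psi(s)$ lowers every objective by $|r-\psi(s)|/11$. By (4.1), the resulting point minimizes $\langle\mu(\eta),f(x,\cdot)\rangle$. Consequently,

$$\Gamma_\varepsilon=\{(x,y)\in Z:\ |r-\psi(s)|\le11\varepsilon\}.$$

For $s\in[-1,1]^d$, let $z(s)\in\Gamma_\varepsilon$ be the point with $r=\psi(s)+11\varepsilon$. At the midpoint of $z(s)$ and $z(s')$, the quantity $r-\psi$ equals $11\varepsilon+|s-s'|^2/(4d)$. If the two points are in the same parity class, it follows that $|s-s'|^2\le44d\tau$.

Thus a formulation with $n$ integer variables yields a cover of the cube by $2^n$ balls of radius $\sqrt{44d\tau}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Comparing volumes gives

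$$2^n\ge(22\pi e\,\tau)^{-d/2}\ge(256\,\tau)^{-d/2}.\qquad\square$$

The next result shows that joint convexity halves the cost of each leader variable.

**Proposition 4.1.** *Keep $(\mathscr H)$, but assume only that $f$ is continuous and convex in $y$. For $0<\tau\le1/5$, the number of integer variables needed for a set between $\Gamma_0$ and $\Gamma_\tau$, in the worst case over all $q$ and all instances, is*

$$\Big(p+\frac{m-1}2\Big)\log_2\frac1\tau+O(d).$$

*Proof.* Theorem 2.1 still applies.

*Upper bound.* Put $\theta=\tau/5$. Cover $X$ by at most $(3/\theta)^p$ balls of radius $\theta$ with centers $x_i\in X$. Within the $i$th ball, $\langle\mu,f(x,y)\rangle-v_\mu(x)$ differs from its value at $x_i$ by at most $2\theta$.

Apply Theorem 3.1, without leader variables, to $f(x_i,\cdot)$ with tolerances $2\theta$ and $3\theta$. This gives at most $(256/\theta)^{(m-1)/2}$ convex sets; if $m=1$, one sublevel set suffices. Take their products with the part of $X$ in the $i$th ball. These products cover $\Gamma_0$ and lie in $\Gamma_\tau$, and Lemma 2.1 i) applies.

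*Lower bound.* Let $X$ be the unit ball and $\rho=5\tau$. Choose $N\ge(2\rho)^{-p}$ points $x_i\in X$ at mutual distances at least $2\rho$, and put $\gamma_i(x)=(\rho-|x-x_i|)_+$. Let $f^0(y)$ be the instance of Theorem 4.1 without leader variables, or zero if $m=1$. Add follower variables $y'\in[0,1]^N$, and set

$$f_j(x,y,y')=\tfrac12\big(f_j^0(y)+\|y'-\gamma(x)\|_\infty\big).$$

If $y$ is properly efficient for $f^0$, then $(x_i,y,\gamma(x_i))\in\Gamma_0$. At the midpoint of two such points with different indices $i$, we have $\|y'-\gamma(x)\|_\infty\ge\rho/2>2\tau$. They therefore belong to different parity classes. For each fixed $i$, the proof of Theorem 4.1 gives at least $(512\tau)^{-(m-1)/2}$ classes. Hence $2^n\ge(10\tau)^{-p}(512\tau)^{-(m-1)/2}$. □

### 4.2. Optimality of the conjugate decomposition on every instance

We return to jointly convex data and fix an arbitrary instance. Consider the sets

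$$O_\tau=\{(x,u):\ x\in X,\ |u_j-u_m|\le2\ (j<m),\ 0\le g(x,u)\le\tau\}.$$

The section of $O_0$ at $x$ is a truncation of the boundary of $f(x,Y)+\mathbb R^m_+$. It contains all efficient outcomes of the follower. Let $n(\tau)$ be the least number of integer variables in a formulation of a set between $O_0$ and $O_\tau$. The proof of Theorem 3.1 shows that (3.1), with $\varepsilon=0$, is such a formulation.

Let $N(\tau)$ be the least number of pairs $(\mu,\xi)$, with $\mu\in\Delta$ and $|\xi|\le1$, such that each point of $O_0$ satisfies

$$\langle\mu,u\rangle-\langle\xi,x\rangle+c(\mu,\xi)\le\tau\tag{4.2}$$

for one of them. With $u=f(x,y)$, these are constraints of the kind that define the subproblems in [16].

For general sets, integer variables can be far more efficient than a list of convex pieces: the set $\{1,\dots,N\}$ needs only one. The following theorem rules out such a saving here.

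**Theorem 4.2.** *There is a constant $C$, depending only on $d$, with the following property. For every instance, every $0<\tau\le1/2$ and $\lambda=\sqrt{\log_2(1/\tau)}$,*

$$\log_2N(2^{C\lambda}\tau)-C\lambda\ \le\ n(\tau)\ \le\ \lceil\log_2N(\tau)\rceil.$$

*In particular, $n(\tau)/\log_2(1/\tau)$ and $\log_2N(\tau)/\log_2(1/\tau)$ have the same upper limit and the same lower limit as $\tau\to0$.*

*Proof.* Let $W=X\times[-2,2]^{m-1}$. Use the coordinates $s=(x,w)\in W$ and $u_m$, where $w_j=u_j-u_m$. Let $\mathscr L$ be the family of affine functions

$$\ell(s)=\langle\xi,x\rangle-\sum_{j<m}\mu_jw_j-c(\mu,\xi),\qquad\mu\in\Delta,\quad|\xi|\le1,$$

and put $h=\max_{\ell\in\mathscr L}\ell$. By (2.2), $g(x,u)=u_m-h(s)$. Thus $O_0$ is the graph of $h$ over $W$. Define the convex sets

$$S(\ell,t)=\{s\in W:\ h(s)-\ell(s)\le t\}.$$

Then $N(\tau)$ is the least number of sets $S(\ell,\tau)$ that cover $W$. The corresponding convex sets $\{s\in W,\ h(s)\le u_m\le\ell(s)+\tau\}$ cover $O_0$ and lie in $O_\tau$. Lemma 2.1 i) gives the upper bound.

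For the lower bound, take a formulation with $n=n(\tau)$ integer variables. We work in the affine hull of $W$; the case of a single point is trivial. Below, $C_1,C_2,\dots$ depend only on $d$. Put $K=3(d+1)$.

*Step 1: an inclusion.* We claim that

$$\text{if the centroid of }S(\ell,t)\text{ lies in }S(\ell',2t),\text{ then }S(\ell,t)\subset S(\ell',Kt).\tag{4.3}$$

On $S(\ell,t)$, the affine function $a=\ell-\ell'+t$ satisfies $a\ge h-\ell'\ge0$. At the centroid, $a\le h-\ell'+t\le3t$. Minkowski's inequality gives $a\le Kt$ on $S(\ell,t)$, which proves (4.3).

*Step 2: choice of a scale.* For $s\in W$, let $A_i(s)$ be the supremum of $\operatorname{vol}S(\ell,K^i\tau)/\operatorname{vol}W$ over those $\ell\in\mathscr L$ for which this set contains $s$. The numbers $A_i(s)$ are nondecreasing in $i$ and at most one.

Choose $\ell$ with $\ell(s)=h(s)$. The function $h-\ell$ is $4$-Lipschitz, and $\operatorname{diam}W\le4\sqrt d$. Hence $S(\ell,\tau)$ contains $s+\theta(W-s)$, where $\theta=\tau/(16\sqrt d)$. Therefore $A_0(s)\ge\theta^d$.

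Put $I=\lceil\lambda\rceil$ and $B=\theta^{-d/I}$, so that $\log_2B\le C_1\lambda$. For each $s$ there is an index $i=i(s)\in\{0,\dots,I-1\}$ with

$$A_{i+1}(s)\le BA_i(s).$$

Choose a set $S_s=S(\ell_s,K^i\tau)$ that contains $s$ and has relative volume at least $A_i(s)/2$. Denote its centroid by $\bar s$.

Classify the points $s$ according to three data: the index $i(s)$, the dyadic interval containing the relative volume of $S_s$, and the parity class of $(\bar s,h(\bar s))$. The number of resulting groups is at most

$$2^nI\big(d\log_2(1/\theta)+3\big).\tag{4.4}$$

*Step 3: the sets in one group are comparable.* Fix a group, its common level $t=K^i\tau$, and a member $s_0$. Let $s$ be any member. Choose $\ell'\in\mathscr L$ equal to $h$ at the midpoint of $\bar s_0$ and $\bar s$. By the parity property,

$$(h-\ell')(\bar s_0)+(h-\ell')(\bar s)\le2\tau\le2t.$$

Both terms are nonnegative. By (4.3), $S_{s_0}$ and $S_s$ lie in $S(\ell',Kt)$. This set contains $s_0$, so the choice of $i$ gives

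$$\operatorname{vol}\operatorname{conv}(S_{s_0}\cup S_s)\le2B\operatorname{vol}S_{s_0}.\tag{4.5}$$

Choose John coordinates for $S_{s_0}$. A convex set containing the unit ball and a point of norm $D$ has volume at least $D/C_2$. By (4.5), every $S_s$ in the group lies in the ball of radius $C_3B$. Its volume is at least half that of $S_{s_0}$, so its width in each direction is at least $B^{1-d}/C_4$. Apply Minkowski's inequality to the distances from its supporting hyperplanes. It follows that $S_s$ contains the ball of radius $\rho=B^{1-d}/C_5$ centered at $\bar s$.

*Step 4: covering.* Select a maximal $\rho$-separated family among the centroids of the group. It has at most $C_6B^{d^2}$ members. Each centroid $\bar s$ is within $\rho$ of a selected centroid $\bar s'$, and hence belongs to $S_{s'}$. By (4.3),

$$s\in S_s\subset S(\ell_{s'},Kt)\subset S(\ell_{s'},K^I\tau).$$

Multiplying by (4.4), we obtain $\log_2N(K^I\tau)\le n+C_7\lambda$. This proves the lower bound.

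Finally, $\tau'=2^{C\lambda}\tau$ depends continuously on $\tau$, and $\log\tau'/\log\tau\to1$ as $\tau\to0$. The assertion about the limits follows. □

## 5. MIXED-BINARY PROBLEMS AS INSTANCES OF PROBLEM (S)

We now prove the converse of Theorem 3.1. Fix $l\ge1$. For $t=(t_0,\dots,t_l)$, write $r_j=t_{j-1}+2^{j-1}$ and define

$$P=\{t:\ |t_0|\le1,\ |t_j|\le r_j\ (1\le j\le l)\},\qquad Q(t)=|t_0|+\sum_{j=1}^l(2^jt_{j-1}+4^{j-1}).$$

A telescoping sum gives

$$Q(t)-t_l^2=|t_0|-t_0^2+\sum_{j=1}^l(r_j^2-t_j^2).\tag{5.1}$$

On $P$, induction gives $|t_j|\le2^j-1+|t_0|$. Hence

$$r_j\ge1-|t_0|,\qquad t_l^2\le Q(t)\le4^l.\tag{5.2}$$

For $t\in P$, define $\hat t$ by $\hat t_l=t_l$ and $\hat t_{j-1}=|\hat t_j|-2^{j-1}$. Then $|\hat t_j|\le2^j$ for all $j$, and $\hat t\in P$. Finally, introduce the convex function

$$V(t,\sigma)=(2l+1)|t_0|+\sum_{j=1}^l\big(|t_j-\sigma_j|-r_j+1\big)_+.$$

**Lemma 5.1.** *For $t\in P$ and $\sigma\in[-1,1]^l$,*

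$$\frac12\sum_{j=1}^l(1-|\sigma_j|)\le Q(t)-Q(\hat t)+V(t,\sigma).$$

*Proof.* Put $\omega=|t_0|$, $e_j=r_j-|t_j|\in[0,r_j]$ and $\varphi(e)=1-(1-e)_+^2$. On $\mathbb R_+$, the function $\varphi$ is nondecreasing and subadditive, and $\min\{e,1\}\le\varphi(e)\le2e$.

We have $r_j^2-t_j^2=e_j(2r_j-e_j)\ge\varphi(e_j)-2\omega$. This follows from (5.2) if $e_j\le1$, and from $r_j\ge e_j$ otherwise. By (5.1),

$$Q(t)-t_l^2\ge\sum_j\varphi(e_j)-2l\omega.$$

Next, $t_{j-1}=|t_j|+e_j-2^{j-1}$, so $|t_{j-1}-\hat t_{j-1}|\le|t_j-\hat t_j|+e_j$. Thus $|\hat t_0|\le\omega+\sum_je_j$. Applying (5.1) to $\hat t$ gives

$$Q(\hat t)-t_l^2=|\hat t_0|-\hat t_0^{\,2}\le\tfrac12\varphi(|\hat t_0|)\le\omega+\tfrac12\sum_j\varphi(e_j).$$

Subtracting, we find

$$\tfrac12\sum_j\varphi(e_j)\le Q(t)-Q(\hat t)+(2l+1)\omega.$$

Finally, $|t_j|-|\sigma_j|\le|t_j-\sigma_j|$ and $1-|\sigma_j|\le1$ imply

$$1-|\sigma_j|\le\min\{e_j,1\}+\big(|t_j-\sigma_j|-r_j+1\big)_+.$$

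Summation over $j$ completes the proof. □

Let $n=dl$, and let $\Omega$ be a nonempty compact convex set. Consider the mixed-binary problem

$$(\mathscr Q)\qquad v\text{-}\min_{b\in\{0,1\}^n,\ w\in\Omega}J(b,w).$$

We assume that each component of $J$ is finite and convex, and that on $[0,1]^n\times\Omega$ it is $\Lambda$-Lipschitz in $b$ for the norm $\|\cdot\|_1$.

**Theorem 5.1.** *For any $p\ge0$ and $m\ge1$ with $p+m-1=d$, there is an instance of $(S)$ satisfying $(\mathscr H)$ with the following properties. The set $Y$ is the product of $\Omega$ and a polytope with $O(n)$ variables and inequalities. The function $f$ is piecewise linear and depends only on $p,m,l$. Moreover:*

*i) every outcome of $(\mathscr Q)$ equals $F(z)$ for some $z\in\Gamma_0$;*

*ii) for every $\varepsilon\ge0$ and $z\in\Gamma_\varepsilon$, rounding gives a feasible point $(\hat b,w)$ of $(\mathscr Q)$ with*

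$$J(\hat b,w)\le F(z)+16\Lambda d\,4^{n/d}\varepsilon\,\mathbf 1.$$

*In particular, $(S)$ and $(\mathscr Q)$ have the same nondominated outcomes.*

*Proof.* Let $X=[-1/\nu,1/\nu]^p$. The follower chooses $w\in\Omega$ and, for $i=1,\dots,d$, vectors $t^i\in P$ and $\sigma^i\in[-1,1]^l$. Put

$$a_i=2^{-l}t^i_l\in[-1,1],\qquad\eta=(a_{p+1},\dots,a_d),\qquad b=\tfrac12(\mathbf 1+\sigma)\in[0,1]^n.$$

Define

$$16f_j=\frac1{d\,4^l}\sum_{i=1}^dQ(t^i)+\frac2d\sum_{i=1}^p|\nu x_i-a_i|+L_j(\eta),$$

$$F=J(b,w)+\Lambda\sum_{i=1}^dV(t^i,\sigma^i)\,\mathbf 1.$$

These functions are convex. On $Z$ we have $|16f_j|\le14$, and $16f_j$ is $4$-Lipschitz in $x$. Thus $(\mathscr H)$ holds.

*Property i).* Let $b$ be binary and $w\in\Omega$. In each block, set $t_0=0$ and $t_j=\sigma_jr_j$ recursively. Then $t\in P$, $V(t,\sigma)=0$ and $Q(t)=t_l^2$. Put $x_i=a_i/\nu$ for $i\le p$, and call the resulting point $z=(x,y)$. Clearly $F(z)=J(b,w)$.

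For any $y'\in Y$, (4.1) and (5.2) give

$$
\begin{aligned}
16d\,\langle\mu(\eta),f(x,y')\rangle&\ge\sum_{i\le p}\big((a_i')^2+2|a_i-a_i'|\big)+|\eta'|^2-2\langle\eta,\eta'\rangle\\
&\ge\sum_{i\le p}a_i^2-|\eta|^2.
\end{aligned}
$$

Equality holds at $y'=y$. Since $\mu(\eta)$ is positive, $z\in\Gamma_0$.

*Property ii).* Let $z\in\Gamma_\varepsilon$. Replacing each $t^i$ by $\hat t^i$ leaves $a$ unchanged, so it changes all lower level objectives by the same amount. By (2.3),

$$\sum_i\big(Q(t^i)-Q(\hat t^i)\big)\le16d\,4^l\varepsilon.$$

Let $\hat b$ be a binary vector nearest to $b$. Lemma 5.1 gives

$$\|b-\hat b\|_1=\frac12\sum_{i,j}(1-|\sigma^i_j|)\le16d\,4^l\varepsilon+\sum_iV(t^i,\sigma^i).$$

The Lipschitz property of $J$ now yields ii).

For $\varepsilon=0$, properties i) and ii) show that the two outcome sets have the same sum with $\mathbb R^k_+$. Their nondominated points therefore coincide. □

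Thus $(S_\varepsilon)$ reproduces $(\mathscr Q)$ within $\delta$ whenever $n\le\frac d2\log_2\frac{\delta}{16\Lambda d\varepsilon}$. The leading term is the one in Theorem 3.1.

**Example 5.1.** Take a formula in conjunctive normal form with $n=dl$ variables, none repeated within a clause. Let $J(b)$ be the maximum, over the clauses, of one minus the sum of the literals. Then $\Lambda=1$. Put $\varepsilon=4^{-l}/(32d)$. If the formula is satisfiable, then $\inf_{\Gamma_0}F\le0$. Otherwise $\inf_{\Gamma_\varepsilon}F\ge1/2$.

This also restricts formulations that are allowed to depend on $F$. Fix $p$, $m$ and $\gamma<d/2$. Suppose that a polynomial-time procedure converted piecewise linear instances into mixed-binary linear programs with $\gamma\log_2(1/\varepsilon)+O(1)$ binary variables and optimal value between these two infima. Enumeration would then decide satisfiability in time $2^{2\gamma n/d}$ times a polynomial. This would contradict the strong exponential time hypothesis [13, 14].

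## 6. CONCLUSION

Up to an additional tolerance $\tau$, the continuum of conjugate subproblems of a normalized, jointly convex bilevel problem can be replaced by one compact mixed-binary convex program. For $q\ge m$ and $\varepsilon\le1/11$, the worst-case number of integer variables is $\frac{p+m-1}2\log_2\frac1\tau$, with an error of at most $4(p+m-1)$. The same coefficient governs the simulation of Lipschitz mixed-binary problems by regularized bilevel problems. For the follower's outcomes, the conjugate decomposition has the optimal growth rate on every instance.

Two points are not settled here. We have not determined the worst-case coefficient when $q<m$. Also, the formulation attaining the upper bound in Theorem 4.2 lists its pieces, and we do not know when a compact formulation attains the same rate.

## REFERENCES

[1] A. Aboussoror, S. Adly, F.E. Saissi, An extended Fenchel-Lagrange duality approach and optimality conditions for strong bilevel programming problems, SIAM J. Optim. 27 (2017), 1230-1255.

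[2] S. Arya, D.M. Mount, Optimal volume-sensitive bounds for polytope approximation, arXiv:2303.09586.

[3] C. Audet, P. Hansen, B. Jaumard, G. Savard, Links between linear bilevel and mixed 0-1 programming problems, J. Optim. Theory Appl. 93 (1997), 273-300.

[4] A. Basu, C.T. Ryan, S. Sankaranarayanan, Mixed-integer bilevel representability, arXiv:1808.03865.

[5] B. Beach, R. Burlacu, A. Bärmann, L. Hager, R. Hildebrand, Enhancements of discretization approaches for non-convex mixed-integer quadratically constrained quadratic programming, Parts I and II, Comput. Optim. Appl. 87 (2024).

[6] B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming formulations in quadratic optimization, J. Global Optim. 84 (2022), 869-912.

[7] G. Byeon, P. Van Hentenryck, Benders subproblem decomposition for bilevel problems with convex follower, arXiv:1902.04375.

[8] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974), 227-236.

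[9] H. En-Naciri, L. Lafhim, A. Zemkoho, Duality theory for optimistic bilevel optimization, arXiv:2205.10944.

[10] J. Fortuny-Amat, B. McCarl, A representation and economic interpretation of a two-level programming problem, J. Oper. Res. Soc. 32 (1981), 783-792.

[11] B. Gärtner, C. Helbling, Y. Ota, T. Takahashi, Large shadows from sparse inequalities, arXiv:1308.2495.

[12] A.M. Geoffrion, Proper efficiency and the theory of vector maximization, J. Math. Anal. Appl. 22 (1968), 618-630.

[13] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. System Sci. 62 (2001), 367-375.

[14] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001), 512-530.

[15] T. Kleinert, M. Labbé, F. Plein, M. Schmidt, There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization, Oper. Res. 68 (2020), 1716-1721.

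[16] M. Lahlali, F.E. Saissi, K. Bouihat, Optimality conditions for a class of properly efficient solutions of strong multiobjective bilevel optimization problems, Appl. Set-Valued Anal. Optim. 8 (2026), 179-203.

[17] J.C. Liu, ε-properly efficient solutions to nondifferentiable multiobjective programming problems, Appl. Math. Lett. 12 (1999), 109-113.

[18] M. Lubin, J.P. Vielma, I. Zadik, Mixed-integer convex representability, Math. Oper. Res. 47 (2022), 720-749.

[19] J.-E. Martínez-Legaz, M. Volle, Duality in D.C. programming: the case of several D.C. constraints, J. Math. Anal. Appl. 237 (1999), 657-671.

[20] G.J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962), 341-346.

[21] P.M. Pardalos, S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, J. Global Optim. 1 (1991), 15-22.

[22] Y. Disser, M. Skutella, The simplex algorithm is NP-mighty, Proc. 26th ACM-SIAM Symposium on Discrete Algorithms, 2015.

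[23] R. Schneider, Convex Bodies: The Brunn-Minkowski Theory, 2nd ed., Cambridge University Press, Cambridge, 2014.

[24] N. Sugishita, M. Carvalho, Complexity of bilevel linear programming with a single upper-level variable, preprint, 2025.

[25] J.P. Vielma, G.L. Nemhauser, Modeling disjunctive constraints with a logarithmic number of binary variables and constraints, Math. Program. 128 (2011), 49-72.
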